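\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tO}{\tilde{O}}
\newcommand{\dg}{\mathit{deg}}

\title{Undirected Hopsets with Arbitrary Weights:\\
Slightly Super-Linear Size Suffices for Two Criteria but Not for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hopsets for undirected graphs with $n$ vertices and $m$ edges, in which every edge has a constant number $d$ of positive weights, called \emph{criteria}. The hopset must replace every path by one with at most $\beta$ edges that is heavier by a factor of at most $1+\epsilon$ in all criteria simultaneously. For one criterion, the size of a hopset need not depend on the range of the weights. We ask for how many criteria this remains true, and show that the answer is two.

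For two criteria and arbitrary weights, there exist hopsets with $\tO(m\cdot n^{1/\kappa}/\epsilon)$ edges and $\beta=O(\log\kappa/\epsilon)^{\lfloor\log\kappa\rfloor}$, for every integer $2\le\kappa\le\log n$. For three criteria, there are series-parallel graphs with exponentially large weights that require $\Omega(m^{1.26}/\beta)$ edges, for any prescribed stretch and every $\beta\le\sqrt m$. When all criteria but one have polynomially bounded range, sparse hopsets exist for every constant $d$, and we build them deterministically in parallel. As a consequence, single-source shortest paths subject to $d-1$ budgets can be $(1+\epsilon)$-approximated, exceeding each budget by a factor of at most $1+\epsilon$, in deterministic polylogarithmic time and $\tO(m\cdot n^\rho)$ work, for any constants $\epsilon,\rho>0$.
\end{abstract}

\section{Introduction}

\subsection{Multi-Criteria Hopsets}\label{sec:def}
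Let $G=(V,E,\omega)$ be an undirected graph with $n$ vertices and $m$ edges, in which every edge $e$ carries a vector $\omega(e)=(\omega_1(e),\dots,\omega_d(e))$ of positive weights. The coordinates, called \emph{criteria}, may stand for length, delay, price, or simply the number of edges. Throughout, $d$ is a constant, and $\tO$ suppresses factors polylogarithmic in $n$.

For $d=1$, a $(1+\epsilon,\beta)$-hopset is a set of extra edges with which every distance is $(1+\epsilon)$-approximated by a path of at most $\beta$ edges. Cohen \cite{Coh00} introduced hopsets in order to compute shortest paths in parallel. For every integer $\kappa\ge2$ there are hopsets with $\tO(n^{1+1/\kappa})$ edges and
\begin{equation}\label{eq:beta}
\beta=O\left(\frac{\log\kappa}{\epsilon}\right)^{\lfloor\log\kappa\rfloor}
\end{equation}
\cite{EN17,HP19}. For fixed $\kappa$, the exponent of $1/\epsilon$ cannot be lowered \cite{ABP18}.

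Elkin and Matar \cite{EM21} showed how to build hopsets deterministically, in polylogarithmic time and slightly super-linear work. In their path-reporting variant, every hopset edge remembers a path that implements it. Such an edge therefore has a weight under every other weight function on $G$ as well, but nothing is guaranteed about these other weights. This suggests asking for one hopset that serves several weight functions at once.

Formally, a \emph{hopset edge} joins two distinct vertices $u,v$, comes with a $u$--$v$ walk in $G$ that \emph{implements} it, and has a weight vector no smaller than that of the walk. (Vectors are compared coordinatewise. Parallel hopset edges are allowed, and are counted separately.) A set $H$ of hopset edges is an \emph{$(\alpha,\beta)$-hopset} if for every path $P$ in $G$ there is a walk $P'$ in $G\cup H$, with the same endpoints and at most $\beta$ edges, such that
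\[
\omega(P')\le\alpha\cdot\omega(P).
\]
We call $\alpha$ the \emph{stretch} and $\beta$ the \emph{hopbound}. Such a set is an ordinary hopset for every positive combination of the criteria. It also preserves trade-offs that are optimal for no such combination.

Let $\Lambda$ be the \emph{aspect ratio} of the criteria other than the first, i.e., the maximum of $\omega_c(e)/\omega_c(e')$ over $c\ge2$ and $e,e'\in E$. Our starting point is that the hopbound \eqref{eq:beta} is attainable for every $d$, with stretch $1+\epsilon$ and
\[
\tO\left(n^{1+1/\kappa}\cdot(\log(n\Lambda)/\epsilon)^{d-1}\right)
\]
edges, for $2\le\kappa\le\log n$ (Theorem \ref{thm:bounded}). For example, $\omega_2\equiv1$ gives a hopset whose implementing paths nearly preserve both the length and the number of edges of every path.

\subsection{The Dependence on the Aspect Ratio}
For one criterion, the aspect ratio is not a real obstacle. The weight reduction of Klein and Sairam \cite{KS97} removes it from hopset constructions \cite{Coh00,EN19}, and Elkin and Matar \cite[Appendices C and D]{EM21} carry the reduction over to hopsets that remember their paths. At each distance scale, the reduction deletes heavy edges and contracts light ones, so that every edge survives in only $O(\log n)$ scales.

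This argument breaks down for two criteria. A scale is now a pair $(D_1,D_2)$, and an edge $e$ with $\omega_1(e)\approx D_1$ survives for all $D_2\ge\omega_2(e)$. Our main result is that the aspect ratio can nevertheless be eliminated for two criteria, with a hopset whose size is slightly super-linear in $m$, and that this is impossible for three.

\begin{enumerate}
\item For $d=2$, arbitrary positive weights and $2\le\kappa\le\log n$, there exists a $(1+\epsilon,\beta)$-hopset with $\tO(m\cdot n^{1/\kappa}/\epsilon)$ edges and the hopbound \eqref{eq:beta} (Theorem \ref{thm:two}). The factor $m$ cannot be replaced by $n$ (Proposition \ref{prop:m}).
\item For $d=3$ and every stretch $\alpha$, there are series-parallel graphs with exponentially large weights, in which every $(\alpha,\beta)$-hopset with $\beta\le\sqrt m$ has $\Omega(m^{\log_34}/\beta)$ edges (Theorem \ref{thm:three}). Since $\log_34>1.26$, a hopset with $\tO(m)$ edges must have hopbound $\Omega(m^{0.26})$.
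\end{enumerate}

For the upper bound, we arrange the scales in a grid. We build one hopset for each row and one for each column, using only the endpoints of the edges that belong to that row or column. A path at scale $(D_1,D_2)$ may alternate between row edges and column edges many times. We show that the two hopsets together shorten it, with no loss in the exponent of the hopbound.

For the lower bound, we use exponential weights to turn the criteria into three thresholds $x_1,x_2,x_3<2^r$, each of which forbids some edges. We construct a graph with $O(3^r)$ edges in which the allowed paths certify that $x_1+x_2+x_3\ge2^r-1$. There are $\Theta(4^r)$ ways to satisfy this inequality with equality, and a long hopset edge is of use to few of them.

Two questions remain open. Theorem \ref{thm:two} is an existence result, and we do not give a fast algorithm for it. Also, for $d=3$ our upper bound is $\tO(m^2n^{1/\kappa}/\epsilon^2)$, so the right exponent of $m$ is only located between $\log_34$ and $2$.

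\subsection{Restricted Shortest Paths}
In the \emph{restricted shortest paths} problem we are given a source $s$ and budgets $L_2,\dots,L_d$. For each vertex $v$, the goal is to minimize $\omega_1$ over the $s$--$v$ paths that satisfy $\omega_c\le L_c$ for all $c\ge2$. The exact problem is NP-hard, and we allow a factor of $1+\epsilon$ both in the objective and in the budgets.

For $d=2$, rounding and dynamic programming give time $\tO(mn/\epsilon)$ \cite{GRKL01}. Bernstein \cite{Ber12} obtained a randomized algorithm with time $m\cdot n^{o(1)}$ for undirected graphs. Directed graphs were treated in \cite{ABK25}, and Ashvinkumar \cite{Ash26} recently achieved deterministic near-linear time for them, also for more than two criteria. These algorithms are sequential. The only approach with polylogarithmic parallel time that we are aware of is repeated matrix squaring after rounding, and its work is at least quadratic in $n$.

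We show that for $\Lambda=n^{O(1)}$ and constants $\epsilon,\rho>0$, a multi-criteria hopset with polylogarithmic hopbound can be built deterministically in $(\log n)^{O(1/\rho)}$ time and $\tO(m\cdot n^\rho)$ work (Theorem \ref{thm:pram}). The same bounds follow for approximate restricted shortest paths in undirected graphs with arbitrary positive weights (Theorem \ref{thm:rsp}). These are the bounds that \cite{EM21} obtained without budgets. For that problem, the work has since been reduced to $\tO(m)$ \cite{RGHZL22}.

\subsection{Related Work}
The closest earlier work is that of Bernstein \cite{Ber12}, who combined an emulator construction with rounded budgets. Theorem \ref{thm:bounded} joins this idea with the superclustering-and-interconnection approach \cite{EP04,TZ06,EN19,HP19,EM21}. Our notion of approximation is that of approximate Pareto sets \cite{PY00}. Shortcuts with vector weights are also used in route planning \cite{GKS10,FS13}. We know of no earlier study of whether their number must depend on the aspect ratio.

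Several of our tools are adapted from earlier work. Star edges, and the rule that a merged node keeps the center of its larger part, are from \cite{EN19,EM21}. Our recursive splitting of the edge sequence is in the spirit of Eppstein's offline algorithm for minimum spanning trees \cite{Epp94}. The parallel algorithm doubles the number of hops in each round as in \cite{EN17}, and retrieves paths by the peeling process of \cite{EM21}.

\subsection{Preliminaries}
The input graph is simple and connected, $d\ge2$, and $0<\epsilon<1$. Intermediate graphs may have parallel edges. A \emph{path} is a walk with no repeated vertices, and $P[u,v]$ is the subpath of $P$ between $u$ and $v$. Every walk contains a path with the same endpoints and no larger weight. Logarithms are binary, and $[i,j]$ is the set of integers from $i$ to $j$. Vertices have distinct IDs.

A \emph{scale} is a vector $D\in\mathbb{R}_{>0}^d$. A \emph{frame} $F$ consists of one \emph{free} criterion $f$, and of numbers $D_c>0$ for all $c\ne f$. A scale \emph{extends} $F$ if it agrees with these numbers. Its coordinate $D_f$ is arbitrary.

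\subsubsection{The Computation Model}
Our algorithms run in the CREW PRAM model. Comparing, rounding and performing arithmetic on weights take unit time. Sorting $N$ items takes $O(\log N)$ time on $N$ processors \cite{AKS83}.

\subsection{Outline}
Section \ref{sec:con} builds a hopset for a single frame, and Section \ref{sec:an} analyzes it. Section \ref{sec:two} eliminates the aspect ratio for two criteria, and Section \ref{sec:three} proves the lower bound for three. The latter can be read on its own. Section \ref{sec:pram} gives the parallel algorithms, whose two subroutines are described in Appendices \ref{app:lists} and \ref{app:hit}.

\section{The Construction}\label{sec:con}
In this section we construct a set $H_F$ of hopset edges that serves all the scales extending a frame $F$. The input consists of a graph $G$, the frame $F$, a set $T\subseteq V$ of \emph{terminals}, an integer $\ell\ge1$, an error parameter $0<\eta<1$, and degree parameters $\dg_0,\dots,\dg_\ell\ge1$ with $\prod_i\dg_i\ge|T|$. For $i\in[0,\ell]$, set
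\[
t=\lceil39d^2(\ell+1)/\eta\rceil,\qquad\delta_i=t^{i-\ell},\qquad x_i=\lceil C\cdot\dg_i\log^2n\rceil,
\]
where $C\ge2$ is the constant of Lemma \ref{lem:hit}.

There are $\ell+1$ phases. Phase $i$ receives a set $A_i$ of \emph{centers}, starting with $A_0=T$. A \emph{budget vector} is a vector $b=(b_c)_{c\ne f}$ with entries in $[1,2t]$, and $b^*=(2t,\dots,2t)$ is the largest one. Define
\[
\psi_{i,b}(v,u)=\min\left\{\omega_f(W)\ \middle|\ W\text{ is a $v$--$u$ walk, and }\omega_c(W)\le b_c\cdot\frac{\delta_i}{t}D_c\text{ for all }c\ne f\right\}.
\]
For $v\in A_i$, the list $\mathcal L_{i,b}(v)$ consists of the $x_i$ centers $u\in A_i$ with the smallest finite values $\psi_{i,b}(v,u)$, with ties broken by ID. If there are fewer finite values, it consists of all of them. A list with $x_i$ entries is \emph{full}.

\subsection{Superclustering}
The set $A_{i+1}\subseteq A_i$ is chosen to intersect every full list $\mathcal L_{i,b^*}(v)$, $v\in A_i$. By Lemma \ref{lem:hit}, this can be done with
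\begin{equation}\label{eq:shrink}
|A_{i+1}|\le|A_i|/\dg_i.
\end{equation}
In particular $|A_\ell|\le\dg_\ell<x_\ell$, so no list of phase $\ell$ is full.

\subsection{Interconnection}
For every $v\in A_i$, every budget vector $b$ and every $u\in\mathcal L_{i,b}(v)\setminus\{v\}$, we add to $H_F$ an edge $(v,u)$. It is implemented by a walk that attains $\psi_{i,b}(v,u)$, and has the weight of this walk.

The construction never refers to $D_f$. This value enters only the analysis. Fix a scale $D$ that extends $F$. A center $v\in A_i$ is \emph{popular} in phase $i$ if at least $x_i$ centers $u\in A_i$ satisfy $\psi_{i,b^*}(v,u)\le2\delta_iD_f$.

\begin{lemma}\label{lem:center}
For every terminal $v$ there are an index $i\in[0,\ell]$ and a center $z\in A_i$, unpopular in phase $i$, such that $H_F$ contains a $v$--$z$ walk with at most $i$ edges and weight at most $(3\delta_i/t)D$.
\end{lemma}
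\begin{proof}
Let $w\in A_j$ be popular in phase $j$. Then $\mathcal L_{j,b^*}(w)$ is full, so $j<\ell$ and the list contains some $p\in A_{j+1}$. Every entry of the list has value at most $2\delta_jD_f$. Hence $p=w$, or $H_F$ has an edge $(w,p)$ of weight at most $2\delta_jD$. Start at $v\in A_0$, and repeat this step until reaching a center that is unpopular, say in phase $i$. The total weight is at most $\sum_{j<i}2\delta_jD\le\frac{2\delta_i}{t-1}D\le\frac{3\delta_i}{t}D$.
\end{proof}

We fix such a pair for each terminal $v$, and call $i$ the \emph{level} of $v$ and $z$ its \emph{center}.

\begin{lemma}\label{lem:inter}
Let $z,z'\in A_i$ be distinct, with $z$ unpopular in phase $i$. For every $z$--$z'$ walk $W$ in $G$ with $\omega(W)\le2\delta_iD$, the set $H_F$ has an edge $(z,z')$ of weight at most $\omega(W)+(\delta_i/t)D$.
\end{lemma}
\begin{proof}
Let $b_c=\lceil t\,\omega_c(W)/(\delta_iD_c)\rceil\in[1,2t]$ for $c\ne f$. Then $\psi_{i,b}(z,z')\le\omega_f(W)\le2\delta_iD_f$. Since $\psi_{i,b^*}\le\psi_{i,b}$ and $z$ is unpopular, fewer than $x_i$ centers $u$ have $\psi_{i,b}(z,u)\le2\delta_iD_f$. Thus $z'\in\mathcal L_{i,b}(z)$, and the edge added for this entry has the required weight.
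\end{proof}

\section{Analysis of the Construction}\label{sec:an}

\subsection{Analysis of the Size}
Counting the entries of all lists gives
\begin{equation}\label{eq:size0}
|H_F|\le(2t)^{d-1}\sum_{i=0}^{\ell}|A_i|\cdot x_i.
\end{equation}
For an integer $2\le\kappa\le\log n$, the \emph{standard parameters} are $\ell=\lfloor\log\kappa\rfloor$ and $\dg_i=|T|^{2^i/\kappa}$. They are admissible, because $2^{\ell+1}-1\ge\kappa$. By \eqref{eq:shrink} we have $|A_i|\le|T|^{1-(2^i-1)/\kappa}$, and so $|A_i|\cdot\dg_i\le|T|^{1+1/\kappa}$. With these parameters,
\begin{equation}\label{eq:size}
|H_F|=\tO\left(|T|^{1+1/\kappa}/\eta^{d-1}\right).
\end{equation}

\subsection{Analysis of the Stretch}
In Section \ref{sec:two}, the terminals on a path will be divided among several hopsets, built for different frames. We therefore analyze several hopsets together. Define
\begin{equation}\label{eq:beta0}
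\beta_0=6d^2(\ell+1)t^\ell=O(\ell/\eta)^\ell.
\end{equation}

\begin{lemma}\label{lem:stretch}
Let $H_{F_1},\dots,H_{F_g}$, where $g\le d$, be built in $G$ with the same $\ell$ and $\eta$, for terminal sets $T_1,\dots,T_g$. Let $D$ be a scale that extends all of $F_1,\dots,F_g$, and let $P$ be a path with $\omega(P)\le D$. Cut $P$ at all its inner vertices that belong to $T_1\cup\dots\cup T_g$, and call the resulting subpaths \emph{links}. Then the endpoints of $P$ are joined by a walk of weight at most $\omega(P)+\eta D$ that consists of at most $\beta_0$ pieces. Each piece is a hopset edge or a link, and no link is used twice.
\end{lemma}
\begin{proof}
Give each terminal $v$ on $P$ a \emph{type} $j$ with $v\in T_j$, and take its level and center with respect to $H_{F_j}$. For a subpath $Q$, let $\|Q\|=\sum_c\omega_c(Q)/D_c$. This quantity is additive, and $\|P\|\le d$.

We select vertex-disjoint subpaths of $P$, called \emph{segments}, in stages $i=\ell,\ell-1,\dots,0$. The \emph{gaps} of stage $i$ are the maximal subpaths that avoid the segments of earlier stages. Each gap is scanned from left to right. Let $v$ be its next terminal of level $i$. Let $v'$ be the last terminal of the gap, at or after $v$, that has level $i$, has the type of $v$, and satisfies $\omega(P[v,v'])\le\delta_iD$. We select $P[v,v']$, and resume the scan after $v'$. When stage $i$ ends, all terminals of level at least $i$ lie in segments.

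Let $N_i$ be one plus the number of segments selected in stages $\ell,\dots,i$, and let $N_{\ell+1}=1$. Stage $i$ has at most $N_{i+1}$ gaps. Suppose that two segments of stage $i$ have the same gap and type, and start at $v$ and at a later vertex $w$. By the choice of $v'$, we have $\omega(P[v,w])\not\le\delta_iD$, and so $\|P[v,w]\|>\delta_i$. Hence a gap $Q$ yields at most $d(1+\|Q\|/\delta_i)$ segments, and
\[
N_i\le(d+1)N_{i+1}+d^2/\delta_i.
\]
Since $\delta_\ell=1$ and $t\ge2(d+1)$, induction gives $N_i\le3d^2/\delta_i$.

Consider a segment $P[v,v']$ of stage $i$, and let $z,z'$ be the centers of $v,v'$. They belong to the set $A_i$ of the same hopset. By Lemma \ref{lem:center}, the graph $G$ has a $z$--$z'$ walk of weight at most $\omega(P[v,v'])+(6\delta_i/t)D\le2\delta_iD$. By Lemma \ref{lem:inter}, either $z=z'$, or there is a hopset edge $(z,z')$ of weight at most $\omega(P[v,v'])+(7\delta_i/t)D$. We replace the segment by the walk from $v$ to $z$, then to $z'$, and then to $v'$. It has at most $2i+1$ hopset edges, and it adds at most $(13\delta_i/t)D$ to the weight. The total increase is at most
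\[
\sum_{i=0}^\ell\frac{3d^2}{\delta_i}\cdot\frac{13\delta_i}{t}D=\frac{39d^2(\ell+1)}{t}D\le\eta D.
\]
Finally, every terminal lies in a segment, and segments start and end at terminals. So the rest of $P$ consists of at most $N_0$ links. The number of pieces is at most $(2\ell+2)N_0\le\beta_0$.
\end{proof}

\subsection{Combining the Frames}
Use $T=V$, $\eta=\epsilon/2$ and the standard parameters. Let $H$ be the union of the sets $H_F$ over all frames in which criterion $1$ is free, and each $D_c$ is a power of two between $\min_e\omega_c(e)$ and $2n\max_e\omega_c(e)$. There are $O(\log(n\Lambda))^{d-1}$ such frames. For every path $P$ with at least one edge, one of them is extended by a scale $D$ with $\omega(P)\le D\le2\omega(P)$. All links of $P$ are single edges. Lemma \ref{lem:stretch} and \eqref{eq:size} now give our first result.

\begin{theorem}\label{thm:bounded}
Let $G$ be an undirected $n$-vertex graph with a constant number $d\ge2$ of criteria, in which criteria $2,\dots,d$ have aspect ratio at most $\Lambda$. For every $0<\epsilon<1$ and integer $2\le\kappa\le\log n$, the graph $G$ has a $(1+\epsilon,\beta)$-hopset with $\tO\big(n^{1+1/\kappa}(\log(n\Lambda)/\epsilon)^{d-1}\big)$ edges and $\beta=O(\log\kappa/\epsilon)^{\lfloor\log\kappa\rfloor}$.
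\end{theorem}

\section{Eliminating the Aspect Ratio for Two Criteria}\label{sec:two}

\subsection{Overview}
We keep all the relevant frames, but give each one its own terminal set, so that these sets are small in total. A link between two terminals may then be long, but its edges will be negligible in every criterion. We cross such links using \emph{star edges}. The argument is written for general $d$, and for $d=2$ it gives a size that is slightly super-linear.

\subsection{Star Edges}
For $a\in\mathbb R^d$, let $G[a]$ be the subgraph formed by the edges $e$ with $\omega(e)\le a$. For one criterion, the components of these subgraphs form a laminar family, and $O(n\log n)$ star edges give all of them diameter at most two \cite{EN19,EM21}. For two criteria the family is not laminar, but the following substitute is available.

\begin{lemma}\label{lem:star}
For every integer $2\le\kappa\le\log n$ there is a set $S$ of $\tO(m^{d-1}n^{1/\kappa})$ hopset edges with the following property. For every $a\in\mathbb R^d$, any two vertices that are connected in $G[a]$ are joined by a walk of at most $8\kappa$ edges of $S$, each of weight at most $n\cdot a$.
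\end{lemma}
\begin{proof}
It suffices to treat $d=2$. For larger $d$, apply this case to each of the at most $m^{d-2}$ subgraphs obtained by imposing thresholds on criteria $3,\dots,d$.

Number the edges $e_1,\dots,e_m$ by non-decreasing $\omega_1$, and let $G^\tau$ consist of the edges with index at most $\tau$. For $X\subseteq V$, we define a set $S(X,\tau)$ as follows. Insert the edges of $G^\tau$ by non-decreasing $\omega_2$, and maintain the partition of $X$ into classes induced by the connected components. Each class has a center. When two classes merge, the center of the larger one is kept, and each vertex of the smaller one receives an edge to it. This edge is implemented by a path in the current graph, and has the weight of that path. A vertex receives an edge only when its class at least doubles, so $|S(X,\tau)|\le|X|\log n$. By considering the moment when the edges with $\omega_2\le a_2$ have just been inserted, we obtain:

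\begin{quote}
$(*)$ If two vertices of $X$ are connected by edges of $G^\tau$ with $\omega_2\le a_2$, then they are joined by at most two edges of $S(X,\tau)$, implemented by paths of such edges.
\end{quote}

Let $B=\lceil n^{1/\kappa}\rceil$ and $h=2\kappa$, so that $B^h>m$. For $i\in[0,h-1]$, an \emph{$i$-block} is an interval $I=[\mu+1,\mu+B^{h-i}]$, where $\mu\ge0$ is a multiple of $B^{h-i}$. Let $X_I$ be the set of endpoints of the edges with index in $I$. We put into $S$ the sets $S(X_I,\mu+qB^{h-i-1})$, for all $i$, all $i$-blocks $I$ and all $q\in[0,B-1]$. For each $i$ the sets $X_I$ have total size at most $2m$. Hence $|S|\le2hBm\log n$.

Now fix $a$, and let $\tau$ be the number of edges with $\omega_1\le a_1$. Let $\tau_i$ be $\tau$ rounded down to a multiple of $B^{h-i}$, so that $0=\tau_0\le\dots\le\tau_h=\tau$. For $i<h$, let $X_i=X_I$ for the $i$-block $I$ that starts at $\tau_i+1$. Then $X_0=V$, the sets $X_i$ decrease, and $X_i$ contains the endpoints of all edges with index in $[\tau_i+1,\tau]$. Also, $S(X_i,\tau_{i+1})\subseteq S$.

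We show by downward induction on $i$ that if $u,v\in X_i$ are connected in $G[a]$, then they are joined by at most $4(h-i)$ edges of $S$ that are implemented by paths in $G[a]$. Take a $u$--$v$ path in $G[a]$. If all its edges have index at most $\tau_{i+1}$, which is always the case for $i=h-1$, apply $(*)$ to $S(X_i,\tau_{i+1})$. Otherwise, let $u'$ be the start of its first edge with a larger index, and let $v'$ be the end of the last such edge. Both lie in $X_{i+1}\subseteq X_i$. By $(*)$, two edges lead from $u$ to $u'$, and two from $v'$ to $v$. The induction hypothesis applies to $u',v'$.

The case $i=0$ proves the lemma, since a path in $G[a]$ has weight at most $n\cdot a$.
\end{proof}

\subsection{The Hopset and Its Analysis}
We may assume that $\epsilon\ge1/n$, since otherwise \eqref{eq:beta} permits $\beta\ge n$ and the empty hopset suffices. Let $\theta=\epsilon/(32\kappa n^2)$. For a criterion $c$ and an integer $k$, let $T(c,k)$ be the set of endpoints of the edges $e$ with
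\[
\theta\cdot2^k<\omega_c(e)\le2^k.
\]
Call $k$ \emph{relevant} for $c$ if this set is nonempty. An edge contributes to $O(\log(1/\theta))=O(\log n)$ sets. Hence $\sum_k|T(c,k)|=O(m\log n)$, and this also bounds the number of relevant $k$.

For each criterion $c$, fix another criterion $f(c)\ne c$. For every choice of relevant exponents $(k_{c'})_{c'\ne f(c)}$, consider the frame $F$ with free criterion $f(c)$ and with $D_{c'}=2^{k_{c'}}$. We build $H_F$ in the whole graph $G$, with the terminal set $T(c,k_c)$, with $\eta=\epsilon/4$ and with the standard parameters. The hopset $H$ is the union of all these sets and of the set $S$ of Lemma \ref{lem:star}.

\paragraph{Size.} The terminal sets have total size $O(m\log n)^{d-1}$, and each has size at most $n$. By \eqref{eq:size} and Lemma \ref{lem:star}, $|H|=\tO((m/\epsilon)^{d-1}n^{1/\kappa})$.

\paragraph{Stretch and hopbound.} Let $P$ be a path with at least one edge, and choose $D_c=2^{k_c}$ with $\omega_c(P)\le D_c<2\omega_c(P)$ for every $c$. Some edge of $P$ has $\omega_c(e)>D_c/(2n)$, so $k_c$ is relevant. Thus, for every $c$, we have built a hopset with terminal set $T(c,k_c)$ for a frame that $D$ extends. Apply Lemma \ref{lem:stretch} to these $d$ hopsets.

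Consider a link with at least two edges. Each of its edges $e$ has an endpoint outside all the sets $T(c,k_c)$. Since $\omega(e)\le D$, it follows that $\omega(e)\le\theta D$. So the link lies in $G[\theta D]$, and can be replaced by at most $8\kappa$ star edges, each of weight at most $n\theta D$. There are fewer than $n$ links, so all the replacements add at most $8\kappa n^2\theta D=(\epsilon/4)D$. The resulting walk has weight at most $\omega(P)+(\epsilon/2)D\le(1+\epsilon)\omega(P)$, and at most $8\kappa\beta_0$ edges. As $\kappa<2^{\ell+1}$, this number is $O(\ell/\epsilon)^\ell$. We have proved:

\begin{theorem}\label{thm:two}
Let $G$ be an undirected graph with $n$ vertices, $m$ edges and two criteria with arbitrary positive weights. For every $0<\epsilon<1$ and integer $2\le\kappa\le\log n$, the graph $G$ has a $(1+\epsilon,\beta)$-hopset with $\tO(m\cdot n^{1/\kappa}/\epsilon)$ edges and $\beta=O(\log\kappa/\epsilon)^{\lfloor\log\kappa\rfloor}$. For any constant number $d\ge2$ of criteria, the same holds with $\tO((m/\epsilon)^{d-1}n^{1/\kappa})$ edges.
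\end{theorem}

In contrast to the case of one criterion, the size has to depend on $m$.

\begin{proposition}\label{prop:m}
For every even $n$ and every $\alpha\ge1$, the complete graph has two criteria for which every $(\alpha,\beta)$-hopset with $\beta\le n-2$ has $\Omega(n^2/\beta)$ edges.
\end{proposition}
\begin{proof}
Take the classical partition of $K_n$ into Hamiltonian paths $P_1,\dots,P_{n/2}$. Give the edges of $P_i$ the weight $(M^i,M^{-i})$, where $M>\alpha n$. A walk that approximates a subpath of $P_i$ can use only edges of $P_i$ and hopset edges implemented in $P_i$. Take $\lfloor(n-1)/(\beta+1)\rfloor$ consecutive subpaths of $P_i$ with $\beta+1$ edges each. The walk for each of them uses a hopset edge, and the first one that it uses has an endpoint fewer than $\beta$ steps along $P_i$ from the start of the subpath. A hopset edge can play this role for at most four subpaths, all in the same $P_i$.
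\end{proof}

\section{A Lower Bound for Three Criteria}\label{sec:three}

\subsection{Constructing the Graph}
Let $K=2^r$. Each edge $e$ will have a \emph{label} $q(e)\in[0,K]^3$. For a point $x\in[0,K-1]^3$, the edge is \emph{open} if $q(e)\le x$, and a walk is open if all its edges are.

For $j\in[0,r]$ and $a\in[0,2^j-1]$, define
\[
\Phi_{j,a}(x)=y_1+y_2+y_3,\qquad\text{where }y_c=\lfloor(x_c+a)/2^j\rfloor.
\]
For $j<r$, the values $\Phi^-=\Phi_{j+1,a}(x)$ and $\Phi^+=\Phi_{j+1,a+2^j}(x)$ are equal to $\sum_c\lfloor y_c/2\rfloor$ and $\sum_c\lceil y_c/2\rceil$. So if $o\in[0,3]$ is the number of odd $y_c$, then
\begin{equation}\label{eq:split}
\Phi^-+\Phi^+=\Phi_{j,a}(x),\qquad\Phi^+-\Phi^-=o.
\end{equation}

For an integer $h$, we define a \emph{gadget} $\Gamma(j,a,h)$ of \emph{depth} $j$. It is a graph with two \emph{poles}. Its other vertices form its \emph{interior}, and a path in it between the poles is a \emph{crossing}. An open crossing will certify that $\Phi_{j,a}(x)\ge h$.

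For $j=r$, each $y_c$ is $1$ if $x_c\ge K-a$, and is $0$ otherwise. For every set $I\subseteq\{1,2,3\}$ of size $h$, the gadget has a two-edge path between the poles, through a new vertex. Both edges have the label $q$ with $q_c=K-a$ for $c\in I$, and $q_c=0$ otherwise. If $h\notin[0,3]$, the gadget is a single two-edge path with the label $(K,K,K)$, which is never open.

For $j<r$, the gadget consists of two \emph{branches} in parallel. The \emph{short} branch is one gadget of depth $j+1$, and the \emph{long} branch is two such gadgets in series. These three \emph{children} are fresh copies of the following gadgets.
\[
\begin{array}{c|c|c}
&\text{short branch}&\text{long branch}\\\hline
\rule{0pt}{2.8ex}h\text{ even}&\Gamma(j+1,a,\frac h2)&\Gamma(j+1,a,\frac h2-1),\quad\Gamma(j+1,a+2^j,\frac h2+1)\\
\rule{0pt}{2.8ex}h\text{ odd}&\Gamma(j+1,a+2^j,\frac{h+3}2)&\Gamma(j+1,a,\frac{h-1}2),\quad\Gamma(j+1,a+2^j,\frac{h+1}2)
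\end{array}
\]
The graph $G$ is $\Gamma(0,0,K-1)$, and its poles are denoted $s,s'$. It is simple and series-parallel, and $2\cdot3^r\le m\le6\cdot3^r$. From now on, a gadget means one of the copies inside $G$. Gadgets of the same depth have disjoint interiors.

\begin{lemma}\label{lem:sound}
If $\Gamma(j,a,h)$ has a crossing that is open for $x$, then $\Phi_{j,a}(x)\ge h$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. The case $j=r$ is immediate. A crossing of the long branch gives $\Phi^-+\Phi^+\ge h$. For the short branch, use \eqref{eq:split}. If $h$ is even, then $\Phi_{j,a}(x)\ge2\Phi^-\ge h$. If $h$ is odd, then $\Phi_{j,a}(x)\ge2\Phi^+-3\ge h$.
\end{proof}

The gadget $\Gamma(j,a,h)$ is \emph{tight} for $x$ if $\Phi_{j,a}(x)=h$. If also $j<r$, we say that $x$ \emph{selects} the short branch when $o\in\{0,3\}$, and the long branch when $o\in\{1,2\}$.

\begin{lemma}\label{lem:tight}
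A gadget that is tight for $x$ has an open crossing. If its depth is less than $r$, then the children in the selected branch are tight, and every open crossing uses this branch.
\end{lemma}
\begin{proof}
For $j=r$, take $I=\{c\mid x_c\ge K-a\}$. For $j<r$, equation \eqref{eq:split} gives $\Phi^\pm=(h\pm o)/2$, and $o$ has the parity of $h$. By the table, the children in the selected branch are tight, so they have open crossings by induction. The other branch has a child whose requirement fails:
\[
o=0:\ \Phi^+<\tfrac h2+1,\qquad o=2:\ \Phi^-<\tfrac h2,\qquad o=3:\ \Phi^-<\tfrac{h-1}2,\qquad o=1:\ \Phi^+<\tfrac{h+3}2.
\]
By Lemma \ref{lem:sound}, that child has no open crossing.
\end{proof}

\subsection{Queries}
A \emph{query} is a point $x$ with $x_1,x_2\in[0,2^{r-1}-1]$ and $x_3=K-1-x_1-x_2$. There are $4^{r-1}$ queries, and $G$ is tight for all of them. A query \emph{visits} $G$, and if it visits a gadget, then it also visits the children in the branch that it selects. By Lemma \ref{lem:tight}, visited gadgets are tight, and every open $s$--$s'$ path contains a crossing of each of them.

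\begin{lemma}\label{lem:count}
Let $j\le r-1$.
\begin{enumerate}
\item On average, a query visits $(7/4)^j$ gadgets of depth $j$.
\item Let $\pi$ be a crossing of a gadget of depth $j$. Then $\pi$ is open for at most $3^j$ of the queries that visit this gadget.
\end{enumerate}
\end{lemma}
\begin{proof}
Let an \emph{$i$-class} be the set of queries with a given value of $(x_1,x_2)$ modulo $2^i$. For $i\le r-1$ there are $4^i$ such classes, all of the same size. Suppose that $i<r-1$, and that the queries of an $i$-class visit $\Gamma(i,a,h)$. The parity of $y_c$ is determined by $x_c$ modulo $2^{i+1}$, and it changes when $2^i$ is added to $x_c$. Hence the four $(i+1)$-classes inside the class realize the four parity patterns of $(y_1,y_2)$. Since $y_1+y_2+y_3=h$, exactly one of these patterns has $o\in\{0,3\}$. So one subclass visits the child in the short branch, and three visit both children in the long branch. By induction, the visitors of a gadget of depth $j$ form a union of at most $3^j$ $j$-classes, and there are exactly $7^j$ pairs of a $j$-class and a depth-$j$ gadget that it visits. This proves the first assertion.

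Let $\pi$ be open for two visitors $x,x'$ of $\Gamma(j,a,h)$, and let $y,y'$ be the corresponding vectors. Then $\pi$ is also open for the coordinatewise minimum of $x$ and $x'$. Lemma \ref{lem:sound} gives $\sum_c\min\{y_c,y'_c\}\ge h$. Both $y$ and $y'$ have sum $h$, so $y=y'$. Thus, among the visitors for which $\pi$ is open, each of $x_1,x_2$ is confined to $2^j$ consecutive integers. Every $j$-class contains at most one such query.
\end{proof}

\subsection{Analysis of the Size}
Given $\alpha\ge1$, take an integer $M>3\alpha m$, and set $\omega_c(e)=M^{q_c(e)}$. Let $H$ be an $(\alpha,\beta)$-hopset. For $e\in H$, let $\pi(e)$ be a path between the endpoints of $e$ that is contained in its implementing walk.

\begin{lemma}\label{lem:charge}
For every $j\le r-1$, we have $18\cdot3^j\cdot|H|\ge4^{r-1}\left((7/4)^j-\beta\right)$.
\end{lemma}
\begin{proof}
Fix a query $x$. It has an open $s$--$s'$ path, whose weight in criterion $c$ is at most $mM^{x_c}$. Let $W_x$ be the walk with at most $\beta$ edges that the hopset provides for this path. An edge of $G$ that is not open has weight at least $M^{x_c+1}>\alpha mM^{x_c}$ in some criterion $c$. Hence replacing each hopset edge $e$ of $W_x$ by $\pi(e)$ gives an open walk.

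Call $(x,\Gamma)$ a \emph{skipped pair} if $\Gamma$ is a gadget of depth $j$ that $x$ visits, and no vertex of $W_x$ is in the interior of $\Gamma$. The walk $W_x$ has fewer than $\beta$ inner vertices. By the first part of Lemma \ref{lem:count}, there are at least $4^{r-1}((7/4)^j-\beta)$ skipped pairs.

Consider a skipped pair. The open walk obtained from $W_x$ contains an edge of $\Gamma$. Every edge of $\Gamma$ has an endpoint in the interior of $\Gamma$, so this edge comes from $\pi(e)$ for a hopset edge $e$ of $W_x$. Among $\Gamma$ and its ancestors, let $\Gamma'$ be the one of least depth whose interior contains neither endpoint of $e$. The path $\pi(e)$ has an edge in $\Gamma'$, and it can leave $\Gamma'$ only through the poles. Therefore it contains a crossing of $\Gamma'$. This crossing is open for $x$, and $x$ visits $\Gamma'$. We charge $(x,\Gamma)$ to $(e,\Gamma')$.

Fix $e\in H$ and a depth $i\le j$. The gadget $\Gamma'$ is either $G$, or a child of a gadget whose interior contains an endpoint of $e$. So there are at most six choices for $\Gamma'$ at depth $i$. For each of them there are at most $3^i$ choices of $x$, by the second part of Lemma \ref{lem:count}. Each such $x$ visits at most $2^{j-i}$ gadgets of depth $j$ inside $\Gamma'$. Hence $e$ is charged at most $\sum_{i=0}^j6\cdot3^i2^{j-i}\le18\cdot3^j$ times.
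\end{proof}

Let $\beta\le\sqrt m$, and let $j$ be the least integer with $(7/4)^j\ge2\beta$. Since $\sqrt3<7/4$, we have $j\le r-1$ once $r$ exceeds an absolute constant, and also $3^j\le(7/4)^{2j}$. Together with $(7/4)^j<3.5\beta$, Lemma \ref{lem:charge} gives
\[
|H|\ \ge\ \frac{4^{r-1}}{36\cdot(7/4)^j}\ \ge\ \frac{4^r}{504\beta}\ \ge\ \frac{(m/6)^{\log_34}}{504\beta}.
\]

\begin{theorem}\label{thm:three}
For infinitely many $m$ there is an undirected series-parallel graph with $m$ edges that has the following property. For every $\alpha\ge1$ it admits three criteria, with integer weights of exponential size, such that every $(\alpha,\beta)$-hopset with $\beta\le\sqrt m$ has $\Omega(m^{\log_34}/\beta)$ edges. The implied constant is absolute.
\end{theorem}

\textit{Remark:} The bound holds even if $H$ is only required to approximate the $s$--$s'$ distance under every positive combination of the criteria. Indeed, under $\sum_c\omega_c/M^{x_c}$, an open path has weight at most $3m$, whereas an edge that is not open has weight at least $M>3\alpha m$.

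\section{The Parallel Algorithm}\label{sec:pram}
In this section $\epsilon$ and $0<\rho<1$ are constants. We cannot evaluate the functions $\psi_{i,b}$ exactly on arbitrary weights, so we round the weights. Rounding is harmless on paths with few edges, and we proceed in rounds so that only such paths matter.

\subsection{Constructing the Hopset}
Assume that $\Lambda=n^{O(1)}$. Set $\lambda=\lceil\log n\rceil$, $\eta=\epsilon/(16\lambda)$, $\ell=\lceil2/\rho\rceil$ and $\dg_i=n^{\rho/2}$. Let $\beta=\beta_0$, which is $(\log n)^{O(1/\rho)}$ by \eqref{eq:beta0}. We use the frames in which criterion $1$ is free, and each $D_c$ is a power of two between $\min_e\omega_c(e)$ and $8n\max_e\omega_c(e)$.

Let $G_0=G$. In round $k\in[1,\lambda]$, all frames $F$ are processed in parallel. For each $c\ge2$, we round the weights $\omega_c$ of $G_{k-1}$ up to multiples of $\eta D_c/(2\beta)$, and we build $H_F$ in the rounded graph with $T=V$. Each new edge stores the walk in $G_{k-1}$ that implements it, and receives the unrounded weight of that walk. The graph $G_k$ consists of $G_{k-1}$ and all the new edges.

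\begin{lemma}\label{lem:double}
For every $k\in[0,\lambda]$ and every path $P$ in $G$ with at most $2^k$ edges, $G_k$ has a walk with the same endpoints, at most $\beta$ edges, and weight at most $(1+8\eta)^k\omega(P)\le(1+\epsilon)\omega(P)$.
\end{lemma}
\begin{proof}
The last inequality holds because $(1+8\eta)^\lambda\le e^{\epsilon/2}\le1+\epsilon$. The case $k=0$ is trivial. For $k\ge1$, apply the induction hypothesis to the two halves of $P$. We obtain a path $P'$ in $G_{k-1}$ with at most $2\beta$ edges and $\omega(P')\le(1+8\eta)^{k-1}\omega(P)\le2\omega(P)$. One of our frames is extended by a scale $D$ with $2\omega(P')\le D\le4\omega(P')$. In its rounded graph, $P'$ has weight at most $\omega(P')+\eta D\le D$. Lemma \ref{lem:stretch} gives a walk with at most $\beta$ edges and rounded weight at most $\omega(P')+2\eta D\le(1+8\eta)\omega(P')$. Its unrounded weight is no larger.
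\end{proof}

\subsection{Analysis of the Running Time and Work}
There are $O(\log n)^{d-1}$ frames, so by \eqref{eq:size0} the algorithm adds $\tO(n^{1+\rho/2})$ edges. In a rounded graph, every budget amounts to at most $\sigma=\lceil4\beta/\eta\rceil$ rounding units, and $\sigma=(\log n)^{O(1/\rho)}$. The lists have $x_i=\tO(n^{\rho/2})$ entries. By Lemma \ref{lem:lists}, the lists of a phase and their walks are computed in $O(\sigma\log n)$ time and $\tO((m+n^{1+\rho/2})n^{\rho/2})$ work. By Lemma \ref{lem:hit}, selecting $A_{i+1}$ takes $O(\log^3n)$ time and $\tO(n^{1+\rho})$ work. There are $\lambda(\ell+1)$ phases in sequence. Lemma \ref{lem:double} with $k=\lambda$ now yields:

\begin{theorem}\label{thm:pram}
Fix constants $d\ge2$ and $\epsilon,\rho\in(0,1)$. Given a connected undirected graph with $d$ criteria, in which criteria $2,\dots,d$ have aspect ratio $n^{O(1)}$, a deterministic CREW PRAM algorithm computes a $(1+\epsilon,(\log n)^{O(1/\rho)})$-hopset with $\tO(n^{1+\rho/2})$ edges, in $(\log n)^{O(1/\rho)}$ time and $\tO(m\cdot n^\rho)$ work.
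\end{theorem}

\subsection{Computing Restricted Shortest Paths}
We are given arbitrary positive weights, a source $s$ and budgets $L_2,\dots,L_d>0$. Let $\mathrm{OPT}(v)$ be the least $\omega_1$-weight of an $s$--$v$ path that meets the budgets, and let $\epsilon'=\epsilon/4$. Delete every edge that exceeds a budget, and add $\epsilon'L_c/n$ to $\omega_c(e)$ for every remaining edge $e$ and every $c\ge2$. Now $\Lambda=O(n)$, and we build a $(1+\epsilon',\beta)$-hopset as above. (Connectivity was used only for the bound $n=O(m)$, which still holds for the original $m$.) We then round each $\omega_c$, $c\ge2$, up to a multiple of $\epsilon'L_c/\beta$. Finally, we apply Lemma \ref{lem:lists} with the single source $s$ and the budgets $(1+\epsilon)L_c$, which amount to $O(\beta)$ units.

An optimal path for $v$ gives rise to a walk with $\omega_1\le(1+\epsilon')\mathrm{OPT}(v)$, whose rounded weight in each criterion $c\ge2$ is at most $((1+\epsilon')^2+\epsilon')L_c\le(1+\epsilon)L_c$. Conversely, every walk found expands to a walk in $G$ of no larger weight. To report it, we replace the edges of rounds $\lambda,\lambda-1,\dots,1$ by their stored walks, using prefix sums. All intermediate walks have modified $\omega_2$-weight at most $2L_2$, and each of their edges has modified $\omega_2$-weight at least $\epsilon'L_2/n$. So they have $O(n)$ edges.

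\begin{theorem}\label{thm:rsp}
Fix constants $d\ge2$ and $\epsilon,\rho\in(0,1)$. Given a connected undirected graph with $d$ criteria of arbitrary positive weights, a source $s$ and budgets $L_2,\dots,L_d$, a deterministic CREW PRAM algorithm computes a value $\mathrm{est}(v)\le(1+\epsilon)\mathrm{OPT}(v)$ for every vertex $v$, in $(\log n)^{O(1/\rho)}$ time and $\tO(m\cdot n^\rho)$ work. If $\mathrm{est}(v)$ is finite, then there is an $s$--$v$ walk with $\omega_1\le\mathrm{est}(v)$ and $\omega_c\le(1+\epsilon)L_c$ for all $c\ge2$. For a given $v$, it can be reported in polylogarithmic time and $\tO(n)$ work.
\end{theorem}

\appendix

\section{Parallel Explorations with Budgets}\label{app:lists}
The next lemma is the exploration of \cite[Appendix A]{EM21}, also known as source detection \cite{LP13}, with a separate list for each vector of budgets.

\begin{lemma}\label{lem:lists}
Consider a graph with $n$ vertices and $m'$ edges, in which $\omega_2,\dots,\omega_d$ take positive integer values. Let $A\subseteq V$, and let $m',x,\sigma\le n^{O(1)}$. For $b\in[0,\sigma]^{d-1}$, let $\psi_b(v,u)$ be the least $\omega_1$-weight of a $v$--$u$ walk with $\omega_c\le b_c$ for all $c\ge2$. For all $v$ and $b$, one can compute the (up to) $x$ sources $u\in A$ with the smallest finite $\psi_b(v,u)$, with ties broken by ID, together with optimal walks. This takes $O(\sigma\log n)$ time and $\tO((m'+n)x\sigma^d)$ work.
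\end{lemma}
\begin{proof}
Write $\bar\omega=(\omega_2,\dots,\omega_d)$. We compute the lists in $\sigma+1$ steps, by increasing $b_2$. The list of $(v,b)$ is formed from the following candidates. If $v\in A$, then $\langle v,0\rangle$ is a candidate. For each edge $e=(v,w)$ with $\bar\omega(e)\le b$, and each entry $\langle u,\psi\rangle$ in the list of $(w,b-\bar\omega(e))$, the pair $\langle u,\psi+\omega_1(e)\rangle$ is a candidate. These lists are already known, because $\omega_2(e)\ge1$. By sorting, we keep the best candidate of each source, and then the best $x$ sources.

Every candidate corresponds to a walk within the budgets. So it suffices to show that every entry $u\ne v$ of the correct list is a candidate with its correct value. Let $e=(v,w)$ be the first edge of an optimal $v$--$u$ walk. If $u$ were missing from the list of $(w,b-\bar\omega(e))$, then the $x$ sources in that list would also precede $u$ at $(v,b)$, through $e$. This is a contradiction.

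A step takes $O(\log n)$ time, and there are $O((m'+n)x\sigma^{d-1})$ candidates in total. Each entry points to the entry that it came from, so its walk, which has at most $\sigma$ edges, can be read in $O(\sigma)$ time.
\end{proof}

\section{Hitting Sets}\label{app:hit}
Deterministic parallel hitting sets are well known \cite{BRS94}. We include a short proof of the weak bound that we need. It uses low-degree polynomials, as in Linial's coloring algorithm \cite{Lin92}.

\begin{lemma}\label{lem:hit}
There is a constant $C\ge2$ for which the following holds. Given a set $A$ with $|A|\le n$, and at most $n$ subsets of $A$ of size $x$ each, one can deterministically compute a set of size at most $C|A|\log^2n/x$ that intersects all of them. This takes $O(\log^3n)$ time and $\tO(nx^2)$ work.
\end{lemma}
\begin{proof}
If there are no subsets, return the empty set. Otherwise $x\le|A|$. Number the elements $0,\dots,|A|-1$. Let $\lambda=\lceil\log n\rceil$, and let $q$ be a prime between $x\lambda$ and $2x\lambda$. The base-$q$ digits of an element $j$ are the coefficients of a polynomial $p_j$ over $\mathbb F_q$ of degree less than $\lambda$, with the least significant digit as the constant term. For $y,z\in\mathbb F_q$, let $A_{y,z}=\{j\mid p_j(y)=z\}$. This set contains at most one of any $q$ elements that differ only in their last digit. Hence $|A_{y,z}|\le\lceil|A|/q\rceil\le2|A|/x$.

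Fix one of the subsets, $R$. Two distinct polynomials agree at fewer than $\lambda$ points. So for a uniform $y$, the expected number of pairs in $R$ that collide at $y$ is at most $(x^2/2)(\lambda/q)\le x/2$, and the expected number of distinct values is at least $x/2$. Thus a uniformly chosen $A_{y,z}$ intersects $R$ with probability at least $x/(2q)\ge1/(4\lambda)$.

It follows that some $A_{y,z}$ intersects at least a $1/(4\lambda)$ fraction of the subsets that are not yet hit. We find the best one by sorting the triples $(y,p_j(y),R)$, over all these subsets $R$, all $j\in R$ and all $y$. This takes $O(\log n)$ time and $\tO(nx^2)$ work. We add this set to the output, and after $O(\log^2n)$ repetitions all subsets are hit.
\end{proof}

\end{document}
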